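# Superlinear Convergence of the Graphical-Derivative Newton Method: Exact Conditions and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, Mordukhovich and Phan proved that the graphical-derivative Newton method for a continuous equation $H(x)=0$ in $\mathbb R^n$ converges superlinearly under metric regularity and two further assumptions, (H1) and (H2). We obtain the same conclusion, for the same algorithm, from a pointwise kernel condition and a coderivative inequality. These follow from the three original assumptions and can hold when all three fail. For metrically regular mappings they are also necessary for uniform superlinear convergence, and we compute the worst-case contraction factor exactly. We then show that (H1) can be deleted from the original theorem, as long as (H2) is not vacuous, if and only if $n\le3$. The negative part rests on a continuous metrically regular mapping of $\mathbb R^3$ whose graphical derivative has full kernel at generic points.

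**Key words.** nonsmooth equations, Newton's method, graphical derivative, coderivative, viability, metric regularity

**AMS subject classification.** 49J53, 65H10, 65K15, 54C10

## 1. Introduction

Let $H\colon\mathbb R^n\to\mathbb R^n$ be continuous, and let $\bar x$ solve
$$H(x)=0.\tag{1.1}$$
Replacing the Jacobian in Newton's method by the graphical derivative $DH$ gives the iteration
$$x^{k+1}=x^k+d^k,\qquad -H(x^k)\in DH(x^k)(d^k).\tag{1.2}$$
For Lipschitzian, directionally differentiable $H$ this is Pang's method [15]. Hoheisel, Kanzow, Mordukhovich and Phan [8, Theorem 3.3] showed that (1.2) is locally well defined and superlinearly convergent under three assumptions: metric regularity around $\bar x$, an injectivity-type estimate (H1), and an approximation property (H2). They verify (H1) for one-to-one, directionally bounded mappings.

The closest other work is that of Klatte and Kummer [11, Chapter 10], [12]. For Lipschitzian equations they combine a uniform injectivity condition with an approximation condition, and they also treat necessity and inexact steps; [12] considers non-Lipschitzian equations as well. Fusek [4] derived uniform injectivity from metric regularity for Lipschitzian, directionally differentiable mappings.

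Later work has mostly concerned special structure or other algorithms. Subgradient systems are treated in [10, 14]. Gfrerer and Outrata [6, 7] introduced semismooth\* mappings and Newton methods that use an approximation step and regular subspaces of the coderivative; see [17] for a semilocal analysis. The bundle method of [2] applies to Lipschitzian semismooth problems with an error bound.

In this paper iteration (1.2) is left unchanged and $H$ is merely continuous. There are three main results.

- Theorem 3.4 gives solvability and superlinear convergence *without metric regularity and without a uniform injectivity constant*. Under metric regularity its conditions are *necessary and sufficient* for the uniform superlinear estimate.
- Corollary 4.6 *removes (H1)* from the theorem of [8] when $n\le3$. It also does so in every dimension for mappings that are semismooth\* around $\bar x$ and calm at $\bar x$.
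- Theorem 5.4 shows that *the bound $n\le3$ is sharp*, even if the shortest Newton step is always taken.

Section 2 collects the tools, and Section 3 proves the convergence theorem. Section 4 compares its assumptions with earlier ones and shows when the kernel condition is automatic. Section 5 contains the counterexample, and Section 6 some final remarks.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $B_r(z)=z+r\mathbb B$. A set is *residual* if it contains a countable intersection of dense open sets.

## 2. Tools from Variational Analysis and Viability Theory

Let $G=\operatorname{gph}H$. Denote by $T(x)$, $\widehat N(x)$ and $N(x)$ the contingent, regular normal and limiting normal cones to $G$ at $(x,H(x))$; see [13, 16]. Thus $\widehat N(x)$ is the polar of $T(x)$, and $N(x)=\operatorname{Limsup}_{x'\to x}\widehat N(x')$. The *graphical derivative* and the *coderivative* are given by
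$$w\in DH(x)(u)\iff(u,w)\in T(x),\qquad p\in D^*H(x)(q)\iff(p,-q)\in N(x).$$
Put $\ker DH(x)=\{u\mid 0\in DH(x)(u)\}$. A nonstrict inequality between continuous functions of $(x,p,q)$ that holds for regular normals over an open set of points $x$ extends to limiting normals. We use this without comment.

The mapping $H$ is *metrically regular* around $x_0$ if, for some $\mu>0$,
$$\operatorname{dist}(x;H^{-1}(y))\le\mu|y-H(x)|\quad\text{for all }(x,y)\text{ near }(x_0,H(x_0)).\tag{2.1}$$
This property passes to nearby points. By the coderivative criterion [13, 16] it implies
$$|q|\le\mu|p|\quad\text{for all }p\in D^*H(x)(q)\text{ and }x\text{ near }x_0.\tag{2.2}$$
Following [6], $H$ is *semismooth\** at $x_0$ if for every $\varepsilon>0$ and all $x$ close enough to $x_0$,
$$|\langle\nu,z-z_0\rangle|\le\varepsilon|\nu||z-z_0|\quad\text{for all }\nu\in N(x),\tag{2.3}$$
where $z=(x,H(x))$ and $z_0=(x_0,H(x_0))$. Continuous subanalytic mappings are semismooth\* everywhere [7, Proposition 2.10].

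**Lemma 2.1 (viable arcs and tangent vectors).** *Let $z_0=(x_0,H(x_0))$. Let $\Phi$ be a continuous set-valued mapping on $B_{3r}(z_0)$ whose values are nonempty compact convex subsets of $M\mathbb B\subset\mathbb R^{2n}$, where $r,M>0$. Suppose that*
$$\min_{v\in\Phi(z)}\langle\nu,v\rangle\le0\quad\text{for all }z=(x,H(x))\in B_{3r}(z_0),\ \nu\in\widehat N(x).\tag{2.4}$$

**(i)** *Every $z\in G\cap B_r(z_0)$ is the initial point of an $M$-Lipschitz arc $\zeta\colon[0,r/M]\to G$ with $\dot\zeta\in\Phi(\zeta)$ a.e.*

**(ii)** *For every $v\in T(x_0)$, the set $v+\Phi(z_0)$ meets $T(x_0)$.*

**Proof.** We use the weak invariance theorem [3, Chapter 4, Theorem 2.10]. It applies to a bounded, upper semicontinuous mapping on the whole space with nonempty compact convex values. If the inequality in (2.4) holds for all proximal normals to a closed set, then from every point of the set some trajectory stays in the set for all $t\ge0$.

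Proximal normals are regular normals. Hence (i) follows by applying this theorem to $\chi\Phi$, where $\chi$ is continuous, $0\le\chi\le1$, $\chi=1$ on $B_{2r}(z_0)$, and $\chi=0$ outside $B_{3r}(z_0)$.

For (ii), take $z_k=z_0+t_kv_k\in G$ with $t_k\downarrow0$ and $v_k\to v$, and arcs $\zeta_k$ from $z_k$ as in (i). The quotient $(\zeta_k(t_k)-z_k)/t_k$ is an average of vectors within distance $o(1)$ of the convex set $\Phi(z_0)$. It therefore has a cluster point $v'\in\Phi(z_0)$, and $v+v'\in T(x_0)$. ∎

Suppose $H$ is metrically regular around $x_0$, and fix $w\in\mathbb R^n$. By (2.2), the lemma applies to $\Phi\equiv\mu|w|\mathbb B\times\{w\}$. So there is $\tau>0$ such that every $x$ near $x_0$ is the initial point of a $\mu|w|$-Lipschitz curve $\gamma$ with
$$H(\gamma(t))=H(x)+tw,\qquad0\le t\le\tau.\tag{2.5}$$
This is a local form of the lifting lemma [1, Lemma 4.4]. The next observation is also known; cf. [9].

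**Lemma 2.2 (isolated points of fibers).** *If $H$ is metrically regular around $x_0$ and $x_0$ is isolated in $H^{-1}(H(x_0))$, then $\ker DH(x_0)=\{0\}$.*

**Proof.** For $x$ near $x_0$ we have $|x-x_0|=\operatorname{dist}(x;H^{-1}(H(x_0)))\le\mu|H(x)-H(x_0)|$. ∎

## 3. The Newton Algorithm and Its Convergence

### 3.1. Description and Solvability

Let $S(x)=\{d\mid-H(x)\in DH(x)(d)\}$ be the set of Newton steps at $x$.

**Algorithm 3.1 (graphical-derivative Newton method [8]).**

**Step 0:** Take $x^0\in\mathbb R^n$ and $k=0$.

**Step 1:** Stop if $H(x^k)=0$.

**Step 2:** Pick any $d^k\in S(x^k)$.

**Step 3:** Put $x^{k+1}=x^k+d^k$, increase $k$ by one, and return to Step 1.

In the next two propositions, $\Omega\subset\mathbb R^n$ is open and $\omega\colon\Omega\to[0,\infty)$ is continuous. Define
$$\Phi_\pm(x,y)=\big(\pm(x-\bar x)+\omega(x)\mathbb B\big)\times\{\pm y\}.$$
For these mappings and $\nu=(p,-q)$, the inequality in (2.4) reads
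$$\pm\big(\langle p,x-\bar x\rangle-\langle q,H(x)\rangle\big)\le\omega(x)|p|.\tag{3.1}$$
We say that (3.1) holds on $\Omega$ if it holds for all $x\in\Omega$, all $q$, and all $p\in D^*H(x)(q)$.

**Proposition 3.2 (solvability without metric regularity).** *The following are equivalent:*

**(a)** *Inequality (3.1) holds on $\Omega$ with the minus sign.*

**(b)** *For every $x\in\Omega$, some $d\in S(x)$ satisfies $|x+d-\bar x|\le\omega(x)$.*

*In this case $S(x)$ is unbounded at every $x\in\Omega$ with $\ker DH(x)\ne\{0\}$.*

**Proof.** Assume (a), and let $u\in\ker DH(x)$. Lemma 2.1(ii), applied to $\Phi_-$ and $v=(u,0)$, gives $d\in S(x)$ with
$$|x+d-\bar x-u|\le\omega(x).$$
Taking $u=0$ proves (b). The last assertion follows because the kernel is a cone.

Assume (b), and let $(p,-q)\in\widehat N(x)$. Then $\langle p,d\rangle+\langle q,H(x)\rangle\le0$, so
$$\langle q,H(x)\rangle-\langle p,x-\bar x\rangle\le-\langle p,x+d-\bar x\rangle\le\omega(x)|p|.$$
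This proves (a). ∎

### 3.2. Local Convergence

One sign in (3.1) thus provides one good step. The other sign controls all steps.

**Proposition 3.3 (error bound for all Newton steps).** *Consider the statements:*

**(a)** *Inequality (3.1) holds on $\Omega$ with both signs, and $\ker DH(x)=\{0\}$ for all $x\in\Omega$.*

**(b)** *For every $x\in\Omega$ we have $S(x)\ne\emptyset$, and $|x+d-\bar x|\le\omega(x)$ for all $d\in S(x)$.*

*Then (a) implies (b). The converse holds if $H$ is metrically regular around every point of $\Omega$.*

**Proof.** Assume (a). Proposition 3.2 gives $S(x)\ne\emptyset$. For any $d\in S(x)$, apply Lemma 2.1(ii) to $\Phi_+$ and $v=(d,-H(x))$. We get $e$ with $|e|\le\omega(x)$ and
$$(d+x-\bar x+e,\,0)\in T(x).$$
Since the kernel is trivial, $x+d-\bar x=-e$. This proves (b).

Now assume (b) and metric regularity. Proposition 3.2 gives the minus sign in (3.1). It also gives the kernel condition, since $S(x)$ is bounded.

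To obtain the plus sign, fix $x\in\Omega$. By (2.5) there is a Lipschitz curve $\gamma$ from $x$ with $H(\gamma(t))=(1+t)H(x)$. For almost all small $t>0$, both vectors $\pm(\dot\gamma(t),H(x))$ lie in $T(\gamma(t))$. Hence $-(1+t)\dot\gamma(t)\in S(\gamma(t))$, and (b) yields
$$|\gamma(t)-(1+t)\dot\gamma(t)-\bar x|\le\omega(\gamma(t)).$$
Averaging in $t$, we see that a cluster point $a$ of $(\gamma(t)-x)/t$ as $t\downarrow0$ satisfies $|x-\bar x-a|\le\omega(x)$. Also $(a,H(x))\in T(x)$. So for $(p,-q)\in\widehat N(x)$,
$$\langle p,x-\bar x\rangle-\langle q,H(x)\rangle\le\langle p,x-\bar x-a\rangle\le\omega(x)|p|.$$
This proves (a). ∎

For $x\ne\bar x$, define the *contraction factor* and the *coderivative defect* by
$$\rho(x)=\sup_{d\in S(x)}\frac{|x+d-\bar x|}{|x-\bar x|},$$
$$\sigma(x)=\inf\big\{\theta\ge0\ \big|\ |\langle p,x-\bar x\rangle-\langle q,H(x)\rangle|\le\theta|p||x-\bar x|\ \text{ whenever }p\in D^*H(x)(q)\big\}.$$
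We set $\rho(x)=\infty$ if $S(x)=\emptyset$, and $\inf\emptyset=\infty$. Let $\bar\rho$ and $\bar\sigma$ be the upper limits of $\rho(x)$ and $\sigma(x)$ as $x\to\bar x$.

The relation $\bar\rho=0$ says that Newton steps exist near $\bar x$ and that all of them satisfy $|x+d-\bar x|=o(|x-\bar x|)$. We call this *uniform superlinear convergence*. It is what the proof of [8, Theorem 3.3] establishes. Our assumptions are:

- **(A1)** $\ker DH(x)=\{0\}$ for all $x\ne\bar x$ near $\bar x$.
- **(A2)** $\bar\sigma=0$.

**Theorem 3.4 (exact conditions for local convergence).** *Let $H$ be continuous and $H(\bar x)=0$.*

**(i)** *If (A1) holds, then $\bar\rho\le\bar\sigma$. If also $\bar\sigma<1$, then Algorithm 3.1 is well defined for all $x^0$ near $\bar x$, and every sequence it generates either stops at $\bar x$ or converges to $\bar x$ Q-linearly. The convergence is Q-superlinear under (A2). It has Q-order at least $1+\alpha$ if $\sigma(x)=O(|x-\bar x|^\alpha)$ with $\alpha>0$.*

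**(ii)** *If (A1) fails, then $\bar\rho=\infty$.*

**(iii)** *Suppose $H$ is metrically regular around every $x\ne\bar x$ near $\bar x$, with moduli that may depend on $x$. Then $\bar\rho=\bar\sigma$ under (A1). In particular, uniform superlinear convergence holds if and only if (A1) and (A2) hold.*

**Proof.** Let $\Omega$ be a small punctured open ball about $\bar x$, and let $\omega(x)=\theta|x-\bar x|$.

For (i), take $\theta>\bar\sigma$. Proposition 3.3 gives $\rho\le\theta$ on $\Omega$, whence $\bar\rho\le\bar\sigma$. If $\theta<1$, then $H$ has no zero in $\Omega$, since $0\in S(x)$ at a zero. Each step stays in the ball and multiplies the error by at most $\rho(x^k)\le\theta$. This gives the linear and superlinear rates. For the order, use $\omega(x)=C|x-\bar x|^{1+\alpha}$.

Next suppose $\bar\rho<\infty$ and take $\theta>\bar\rho$. Then $S(x)$ is bounded for $x\in\Omega$, so Proposition 3.2 gives (A1). This proves (ii). Under the assumption of (iii), Proposition 3.3 gives $\sigma\le\theta$ on $\Omega$. Hence $\bar\sigma\le\bar\rho$, which together with (i) and (ii) proves (iii). ∎

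## 4. Discussion of the Assumptions and Comparison with Known Results

Let $\widetilde DH(x)(z)$ be the set of cluster points of $(H(x+tz)-H(x))/t$ as $t\downarrow0$. Besides metric regularity, [8] assumes the following.

- **(H1)** There is $C>0$ such that, for $x$ near $\bar x$, $z$ near $0$ and $d\in S(x)$, some $w\in\widetilde DH(x)(z)$ satisfies $C|d-z|\le|w+H(x)|+o(|x-\bar x|)$.
- **(H2)** $|H(x)+v|=o(|x-\bar x|)$ uniformly in $v\in\widetilde DH(x)(\bar x-x)$.

Condition (H2) says nothing at points where $\widetilde DH(x)(\bar x-x)$ is empty. In [8] this is excluded by (H1), and it never happens for locally Lipschitzian or directionally bounded mappings. When these sets are nonempty, (H2) implies the following condition, which asks for only one good element.

- **(H2′)** $\operatorname{dist}\big(-H(x);\widetilde DH(x)(\bar x-x)\big)=o(|x-\bar x|)$.

**Proposition 4.1 (relations between the assumptions).** *Let $H$ be metrically regular around $\bar x$.*

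**(a)** *(H1) and (H2) together imply (A1), (A2) and (H2′).*

**(b)** *(H2′) implies (A2).*

**(c)** *If $H$ is semismooth\* at $\bar x$ and calm there, i.e., $|H(x)|=O(|x-\bar x|)$, then (A2) holds.*

**Proof.** (a) By (2.5), $S(x)\ne\emptyset$ near $\bar x$. Taking $z=\bar x-x$ in (H1) and using (H2) gives (H2′) and $\bar\rho=0$. Now apply Theorem 3.4(iii).

(b) Let $\bar x=0$ and $\varepsilon>0$. Take $x$ in an open ball about $0$ on which the distance in (H2′) is at most $\varepsilon|x|$. For $t$ near $0$ put $x_t=e^{-t}x$ and $c(t)=e^tH(x_t)$. With $s=1-e^{-h}$ we have
$$c(t+h)-c(t)=e^{t+h}s\Big[\frac{H(x_t-sx_t)-H(x_t)}{s}+H(x_t)\Big].$$
Therefore $\liminf_{h\downarrow0}|c(t+h)-c(t)|/h\le\varepsilon|x|$ for every such $t$.

A continuous function whose lower right Dini derivative is everywhere nonpositive is nonincreasing. Applying this to $|c(t)-c(t_0)|-\varepsilon|x|t$ shows that $c$ is $\varepsilon|x|$-Lipschitz. The curve $(e^{-t}x,e^{-t}c(t))$ lies in $G$, so $T(x)$ contains vectors $\pm(x,H(x))+(0,e_\pm)$ with $|e_\pm|\le\varepsilon|x|$. For $(p,-q)\in\widehat N(x)$, this and (2.2) give
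$$|\langle p,x\rangle-\langle q,H(x)\rangle|\le\varepsilon|x||q|\le\varepsilon\mu|x||p|.$$

(c) Insert $|\nu|\le(1+\mu)|p|$ and $|z-z_0|=O(|x-\bar x|)$ into (2.3). ∎

Thus Theorem 3.4 contains [8, Theorem 3.3]. The next example shows that it is strictly more general.

**Example 4.2 (metric regularity, (H1) and (H2) may all fail).** Put $F(0)=0$ and
$$F(y)=\Big(y_1,\ y_1^2+\frac{y_2^3}{y_1^2+y_2^2}\Big).$$
For fixed $y_1$, the second component is an increasing bijection of $\mathbb R$. So $F$ is a locally Lipschitzian homeomorphism of $\mathbb R^2$. Define $H$ by $H(F(y))=(|y_1|,y_2)$, and let $\bar x=0$.

For $y'$ near $y$ we have $|H(F(y'))-H(F(y))|=|y'-y|$, so (A1) holds. The curve $s\mapsto(F(sy),sH(F(y)))$, $s>0$, lies in $G$. With $x=F(y)$, its velocity at $s=1$ is $(x+(0,x_1^2),H(x))$. Hence $\sigma(x)\le|x|$, and Theorem 3.4 gives solvability and at least quadratic convergence.

Metric regularity fails because $H_1\ge0$. At $x=(a,a^2)$ with $a\ne0$, we have $|H_2(x+(0,t))|\ge|a^2t|^{1/3}$. So $\widetilde DH(x)(0,z_2)=\emptyset$ for $z_2\ne0$, and (H1) fails. Finally, $H$ is smooth near $x=F(y)$ when $y_1>0$ and $y_2\ne0$, and
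$$H(x)-H'(x)x=\big(0,\ y_1^2/\partial_2F_2(y)\big).$$
This is unbounded as $y_2\to0$ with $y_1$ fixed, so (H2) fails.

We now look for cases in which (A1) is automatic. The first lemma is a local version of [1, Proposition 4.3], which is also proved by lifting curves.

**Lemma 4.3 (fibers in the plane).** *If $h\colon\mathbb R^2\to\mathbb R^2$ is continuous and metrically regular around $x_0$, then $x_0$ is isolated in $h^{-1}(h(x_0))$.*

**Proof.** Assume $h(x_0)=0$, and suppose that distinct zeros $x_k$ converge to $x_0$. Choose three disjoint open sectors $V_j$ with vertex $0$, not containing $0$, and vectors $w_j\in V_j$.

By (2.5) there are uniformly Lipschitz curves $\gamma_{kj}$ from $x_k$ with $h(\gamma_{kj}(t))=tw_j$ on $[0,\tau]$. Along a subsequence, $\gamma_{kj}(\tau)\to a_j\in h^{-1}(V_j)$. Let $O_j$ be the component of the open set $h^{-1}(V_j)$ that contains $a_j$. Then $\gamma_{kj}((0,\tau])\subset O_j$ for large $k$.

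So three zeros, say $x_1,x_2,x_3$, are accessible from each of three disjoint domains $O_j$ that contain no zeros. Join $x_1$ to $x_2$ by an arc through $O_j$. Then join $x_3$ through $O_j$ to this arc, stopping at the first contact. Doing so for $j=1,2,3$ embeds the graph $K_{3,3}$ in the plane, which is impossible. ∎

For graphically Lipschitzian mappings, an almost-everywhere counterpart of the next lemma is known; see [5, Theorem 2.16]. Here only continuity is available.

**Lemma 4.4 (generic normal spaces).** *If $H$ is semismooth\* at every point of an open set $\Omega$, then $N(x)$ is an $n$-dimensional subspace for all $x$ in a residual subset of $\Omega$.*

**Proof.** The mapping $N$ is closed-valued and outer semicontinuous. It is therefore continuous at all points of a residual set $\mathcal R\subset\Omega$ [16, Theorem 5.55].

Let $x\in\mathcal R$ and $z=(x,H(x))$. Take $\nu\in N(x)$ and $v=\lim(z_k-z)/t_k\in T(x)$, where $z_k=(x_k,H(x_k))$. There are $\nu_k\in N(x_k)$ with $\nu_k\to\nu$, and (2.3) gives $\langle\nu,v\rangle=0$. Conversely, the polar of $N(x)$ is always contained in $T(x)$ [16, Theorems 6.26 and 6.28]. Hence $T(x)=N(x)^\perp$. Since $T(x)^\perp=\widehat N(x)\subset N(x)$, also $N(x)=T(x)^\perp$.

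Fix $x_0\in\mathcal R$, and let $P$ be the orthogonal projection onto $L=T(x_0)$. It remains to show that $\dim L=n$. By outer and inner semicontinuity of $N$ at $x_0$, respectively, there is an open neighborhood $U\subset\Omega$ of $x_0$ such that
$$|P\nu|\le|\nu-P\nu|\quad(x\in U,\ \nu\in N(x)),\tag{4.1}$$
$$|v|<2|Pv|\quad(x\in U\cap\mathcal R,\ 0\ne v\in T(x)).\tag{4.2}$$
By (4.1), Lemma 2.1 applies to $\Phi\equiv v+(L^\perp\cap\mathbb B)$ for every unit $v\in L$, with $r$ and $M$ independent of $v$. Its arcs satisfy $P\zeta(t)=P\zeta(0)+tv$. So $x\mapsto P(x,H(x))$ is an open mapping of $U$ into $L$.

Let $E_j$ consist of those $x\in U$ for which $|z'-z|\le2|P(z'-z)|$ whenever $|x'-x|<1/j$, where $z'=(x',H(x'))$. These sets are closed in $U$, and by (4.2) they cover $U\cap\mathcal R$. By Baire's theorem, some $E_j$ contains an open ball of diameter less than $1/j$. Our open mapping is injective on this ball, so it carries the ball homeomorphically onto an open subset of $L$. Invariance of dimension gives $\dim L=n$. ∎

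**Theorem 4.5 (kernel condition from metric regularity).** *Let $H$ be metrically regular around $\bar x$. Then (A1) holds in each of the following cases:*

**(a)** *$n\le3$ and $\bar\sigma<1$;*

**(b)** *$H$ is semismooth\* at every point near $\bar x$.*

**Proof.** Fix $x_0\ne\bar x$ near $\bar x$.

(a) By Lemma 2.2, it suffices to show that $x_0$ is isolated in its fiber. For $n\le2$ this follows from Lemma 4.3, applied to $H\times\mathrm{id}$ if $n=1$. So let $n=3$.

Put $a=(x_0-\bar x)/|x_0-\bar x|$, and choose $b\ne0$ close to $H(x_0)/|x_0-\bar x|$. By $\bar\sigma<1$ and (2.2), there is $\theta\in(0,1)$ such that
$$|\langle p,a\rangle-\langle q,b\rangle|\le\theta|p|\quad\text{for all }p\in D^*H(x)(q)\text{ and }x\text{ near }x_0.$$
Hence Lemma 2.1 applies to both constant mappings $(\pm a+\theta\mathbb B)\times\{\pm b\}$. Along their arcs, $\pm\langle a,\dot x\rangle\ge1-\theta$ and $|\dot x|\le2$. So from every $x$ near $x_0$, one of these arcs reaches the plane $\Pi=x_0+a^\perp$. The point $\hat x$ reached satisfies, for some $t\in\mathbb R$,
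$$H(\hat x)=H(x)+tb,\qquad|\hat x-x|\le2|t|\le\frac{2}{1-\theta}\operatorname{dist}(x;\Pi).\tag{4.3}$$

Let $P$ be the orthogonal projection onto $b^\perp$, and put $h=PH|_\Pi\colon\Pi\to b^\perp$. We claim that $h$ is metrically regular around $x_0$. Take $x\in\Pi$ near $x_0$ and $y\in b^\perp$ near $h(x_0)$. By (2.1) there is $u$ with
$$H(u)=H(x)+y-h(x),\qquad|u-x|\le\mu|y-h(x)|.$$
By (4.3), $h(\hat u)=y$ and $|\hat u-x|\le\mu\big(1+\frac2{1-\theta}\big)|y-h(x)|$. This proves the claim.

Now let $H(x)=H(x_0)$ with $x$ near $x_0$. Then $h(\hat x)=h(x_0)$, so $\hat x=x_0$ by Lemma 4.3. Thus (4.3) gives $tb=0$, whence $t=0$ and $x=x_0$.

(b) Suppose $u\in\ker DH(x_0)$ and $|u|=1$. Then there are points $(x_k,H(x_k))$ approaching $(x_0,H(x_0))$ in the direction $(u,0)$. Fix a large $k$. By (2.3) at $x_0$ and (2.2), all $x$ in a neighborhood of $x_k$ satisfy
$$|\langle p,u\rangle|\le\tfrac12|p|\quad\text{for all }(p,-q)\in N(x).$$
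By Lemma 4.4, $N(x)$ is an $n$-dimensional subspace for one such $x$. The linear map $(p,-q)\mapsto p$ is injective on it by (2.2), and hence onto $\mathbb R^n$. Taking $p=u$ gives a contradiction. ∎

Part (b) is a non-Lipschitzian counterpart of Fusek's theorem [4], which also rests on a dimension count.

**Corollary 4.6 (superlinear convergence without (H1)).** *Let $H$ be continuous and metrically regular around its zero $\bar x$. Suppose that either*

**(a)** *$n\le3$ and (H2′) holds, or*

**(b)** *$H$ is semismooth\* at every point near $\bar x$ and calm at $\bar x$.*

*Then Algorithm 3.1 is well defined near $\bar x$ and converges uniformly superlinearly.*

**Proof.** Proposition 4.1 gives (A2), and Theorem 4.5 gives (A1). Apply Theorem 3.4. ∎

Case (b) covers every continuous subanalytic mapping that is metrically regular around $\bar x$ and calm there. Calmness cannot be omitted: for $H(x)=x^{1/3}$ the iteration is $x^{k+1}=-2x^k$.

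## 5. Failure of Convergence in Dimension Four and Higher

To show that Corollary 4.6(a) is sharp, we first build a mapping of $\mathbb R^3$ for which Lemma 4.3 fails. Open mappings with large fibers in dimension at least three are known from Wilson [19] and Walsh [18]. We need openness at a linear rate. The construction borrows from that work the idea of successive approximations with connected fibers, and from convex integration the use of rapidly oscillating auxiliary variables.

In this section, lengths and speeds of curves in the domain $\mathbb R^3$ are measured in the $\ell^1$ norm $|\cdot|_1$. A *$\mu$-ray from $x$* is a $\mu$-Lipschitz curve $\gamma\colon[0,\infty)\to\mathbb R^3$ with $\gamma(0)=x$. Put $Q=[0,1]^3$.

**Lemma 5.1 (fast variables).** *Given $\mu,M,\eta>0$, there is a Lipschitz mapping $\psi\colon\mathbb R^3\to Q$ with the following property. For every $\mu$-ray $\gamma$ and every $M$-Lipschitz $v\colon[0,\infty)\to Q$ with $v(0)=\psi(\gamma(0))$, some $(\mu+\eta)$-ray $\tilde\gamma$ from $\gamma(0)$ satisfies*
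$$|\tilde\gamma(t)-\gamma(t)|_1\le\eta,\qquad|\psi(\tilde\gamma(t))-v(t)|\le\eta\quad\text{for all }t\ge0.$$

**Proof.** We first prove the scalar version, with $[0,1]$ in place of $Q$. Let $\kappa(x)$ be the median of the three numbers $\operatorname{dist}(x_i;2\mathbb Z)\in[0,1]$. These numbers are affine coordinates on each unit lattice cube. Call the point of a cube where all three equal $c$ its *$c$-node*. Then:

- $\kappa$ is constant on the segment from $x$ to the $\kappa(x)$-node of a cube containing $x$.
- Any two $c$-nodes $a,a'$ are joined by a path of length $|a-a'|_1$ on which $\kappa=c$. To see this, change one coordinate at a time.
- $\kappa$ is monotone on the segment between two nodes of the same cube.

Consequently, any $x,x'$ are joined by a path of length at most $|x-x'|_1+15$ on which $\kappa$ stays between $\kappa(x)$ and $\kappa(x')$.

Choose $h>0$ with $Mh\le\eta$ and $2(\mu+\eta)h\le\eta$. Take $K\ge21/(\eta h)$, and put $\psi(x)=\kappa(Kx)$. Let $x^0=\gamma(0)$. For $i\ge1$, choose $x^i$ with $|x^i-\gamma(ih)|_1\le3/K$ and $\psi(x^i)=v(ih)$.

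Join $x^i$ to $x^{i+1}$ by a rescaled path as above. Its length is at most $\mu h+21/K\le(\mu+\eta)h$. Traverse it at constant speed during $[ih,(i+1)h]$. The resulting ray satisfies $|\tilde\gamma-\gamma|_1\le2(\mu+\eta)h$ and $|\psi\circ\tilde\gamma-v|\le Mh$, as required.

For the general case, apply the scalar version three times, each time to the ray produced before. This gives $\psi=(\psi_1,\psi_2,\psi_3)$ with tolerances $\eta_1,\eta_2,\eta_3$. It suffices to choose $\eta_j\le\eta/9$ so that $\eta_j\operatorname{Lip}\psi_i\le\eta/9$ for all $i<j$. ∎

We say that $g\colon\mathbb R^3\to\mathbb R^3$ has *property $\mathcal P(\mu,\delta)$* if it is Lipschitz and, for every $x$ and every unit vector $w$, some $\mu$-ray $\gamma$ from $x$ satisfies
$$|g(\gamma(t))-g(x)-tw|\le\delta\quad\text{for all }t\ge0.$$

**Lemma 5.2 (improving approximate lifts).** *Given $0<\mu<\mu'$ and $R>0$, there is $\delta\in(0,R]$ such that the following holds. For every $g$ with property $\mathcal P(\mu,\delta)$ and every $\delta'>0$, there is $\tilde g$ with property $\mathcal P(\mu',\delta')$ such that $|\tilde g-g|\le3R$ and*
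$$|y-g(x)|\le2R\ \Longrightarrow\ |\tilde g(x')-y|\le\delta'\ \text{ for some }x'\in B_{\delta'}(x).\tag{5.1}$$

**Proof.** We thicken the graph of $g$ to a set in which half-lines lift exactly, and then fill that set using Lemma 5.1. Fix $\lambda\in(1,2]$ with $\lambda\mu<\mu'$, and put $\varepsilon=(\lambda-1)/14$. The number $\delta\le R/6$ is chosen in Step 2 and depends only on $\varepsilon$ and $R$.

*Step 1: a value function.* For a unit vector $w$ and a $\mu$-ray $\gamma$ from $x$, let $E=\{g(\gamma(t))-tw\mid t\ge0\}$. Note that $g(x)\in E$. Define
$$\varphi(x,y)=\inf_{w,\gamma}\Big[\sup_{e\in E}|y-e-Rw|+\operatorname{diam}E\Big].$$
Write $z=y-g(x)$. The bracket is at least $|z-Rw|+\operatorname{diam}E$. For an upper bound, take $w$ with $z=|z|w$ and use $\mathcal P(\mu,\delta)$. This gives
$$\big||z|-R\big|\le\varphi(x,y)\le\big||z|-R\big|+3\delta.\tag{5.2}$$
The bracket is lower semicontinuous under convergence of $w$ and locally uniform convergence of $\gamma$. So the infimum is attained, by the Arzelà–Ascoli theorem.

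The function $\varphi$ is $1$-Lipschitz in $y$. It is also Lipschitz in $x$. Indeed, prefix to $\gamma$ a segment of length $\ell$, traversed at speed $\mu$. The new set $E$ lies within distance $(\operatorname{Lip}g+1/\mu)\ell$ of the old one, so the bracket grows by at most three times this amount.

*Step 2: a descent estimate.* Let $2R\le|z|\le4R$ and $\xi=z/|z|$, and let $(w,\gamma)$ be a minimizer. By (5.2),
$$|z-Rw|+\operatorname{diam}E\le|z|-R+3\delta.$$
Since $|z-Rw|^2=(|z|-R)^2+R|z||\xi-w|^2$, we get $\operatorname{diam}E\le3\delta$ and $|\xi-w|^2\le6\delta/R$. So each vector $a=y-e-Rw$ with $e\in E$ lies within $3\delta+\sqrt{6\delta R}$ of $(|z|-R)\xi$. Choose $\delta$ so small that these bounds force
$$|w-\xi|\le\varepsilon,\qquad|a|\ge R/2,\qquad\big|a/|a|-\xi\big|\le\varepsilon.$$

The set associated with $w$ and the tail $\gamma(t+\cdot)$ is contained in $E+tw$. Using the inequality $|a-b|\le|a|-\langle a,b\rangle/|a|+|b|^2/(2|a|)$, we obtain for all $t\ge0$ and $b\in\mathbb R^3$
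$$\varphi(\gamma(t),y+tw-b)\le\varphi(x,y)-\langle\xi,b\rangle+\varepsilon|b|+|b|^2/R.\tag{5.3}$$

*Step 3: the thickened graph.* Let $\Gamma=\{\varphi\le2R\}$. By (5.2), it contains all $(x,y)$ with $|z|\le5R/2$ and none with $|z|>3R$. Taking $t=0$ and $b=s\xi$ with $0\le s\le R/4$ in (5.3) shows that $s\mapsto\varphi(x,g(x)+s\xi)$ increases with slope at least $1/2$ on $[2R,4R]$. Hence
$$\Gamma=\{(x,g(x)+s\xi)\mid x\in\mathbb R^3,\ |\xi|=1,\ 0\le s\le r(x,\xi)\},\qquad 5R/2\le r\le3R.$$
The function $r$ is Lipschitz, by the slope bound and the Lipschitz continuity of $\varphi$ and $g$.

Take a bi-Lipschitz bijection $\beta\colon Q\to\mathbb B$, and put
$$\Psi(x,v)=g(x)+r\big(x,\beta(v)/|\beta(v)|\big)\beta(v),$$
with $\Psi(x,v)=g(x)$ if $\beta(v)=0$. Then $(x,v)\mapsto(x,\Psi(x,v))$ is a bi-Lipschitz bijection of $\mathbb R^3\times Q$ onto $\Gamma$.

*Step 4: exact lifts.* We claim that for every $(x,y)\in\Gamma$ and every unit vector $w'$, some $\lambda\mu$-ray $\gamma^*$ from $x$ satisfies
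$$(\gamma^*(s),y+sw')\in\Gamma\quad\text{for all }s\ge0.\tag{5.4}$$
By concatenation, it suffices to treat $0\le s\le\varepsilon R$. If $|z|\le2R$, keep $x$ fixed. Otherwise take the minimizer of Step 2, and use (5.3) with $t=\lambda s$ and $b=s(\lambda w-w')$. Here $\langle\xi,b\rangle\ge s(\lambda-1-2\varepsilon)=12\varepsilon s$ and $|b|\le3s$. Therefore
$$\varphi(\gamma(\lambda s),y+sw')\le2R-9\varepsilon s+9s^2/R\le2R,$$
which proves the claim.

*Step 5: the new mapping.* In (5.4), write $y+sw'=\Psi(\gamma^*(s),v(s))$. By Step 3, $v$ is $M$-Lipschitz with $M$ independent of $x$, $y$ and $w'$. Take $\psi$ from Lemma 5.1 for $(\lambda\mu,M,\eta)$, and define
$$\tilde g(x)=\Psi(x,\psi(x)).$$
This mapping is Lipschitz, and $|\tilde g-g|\le3R$.

For $y=\tilde g(x)$ we have $v(0)=\psi(x)$. So Lemma 5.1 gives a $(\lambda\mu+\eta)$-ray $\tilde\gamma$ from $x$ with
$$|\tilde g(\tilde\gamma(s))-\tilde g(x)-sw'|\le2\eta\operatorname{Lip}\Psi\quad\text{for all }s\ge0.$$
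For small $\eta$ this yields $\mathcal P(\mu',\delta')$.

Finally, if $|y-g(x)|\le2R$, then $y=\Psi(x,v^*)$ for some $v^*\in Q$. Apply Lemma 5.1 to the constant ray at $x$ and an $M$-Lipschitz path from $\psi(x)$ to $v^*$. This gives (5.1) for small $\eta$. ∎

**Proposition 5.3 (metric regularity with generically full kernel).** *There is a continuous $f\colon\mathbb R^3\to\mathbb R^3$ such that*
$$|f(x)-x|\le1,\qquad\operatorname{dist}(x;f^{-1}(y))\le2|y-f(x)|\quad\text{for all }x,y,$$
*and $\ker Df(x)=\mathbb R^3$ for all $x$ in a residual set.*

**Proof.** Fix numbers $\sqrt3=\mu_0<\mu_1<\dots<2$. Start with $g_0=\mathrm{id}$, which has property $\mathcal P(\mu_0,0)$, and with $R_0=1/6$. Whenever $R_k$ is defined, let $\delta_k\le R_k$ be given by Lemma 5.2 for $(\mu_k,\mu_{k+1},R_k)$.

Suppose $g_k$ has property $\mathcal P(\mu_k,\delta_k)$ and Euclidean Lipschitz constant $L_k$. Put
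$$\ell_k=\frac{R_k}{1+L_k},\qquad R_{k+1}=\frac{\ell_k}{k+2},$$
and obtain $g_{k+1}$ from Lemma 5.2 with $\delta'=\delta_{k+1}$. Since $R_{k+1}\le R_k/2$, the $g_k$ converge uniformly to a continuous $f$ with $|f-g_k|\le6R_k$. In particular, $|f(x)-x|\le1$.

Given $x$ and $y$, property $\mathcal P(\mu_k,\delta_k)$ provides $x^k$ with $|x^k-x|\le2|y-g_k(x)|$ and $|g_k(x^k)-y|\le\delta_k$. Any cluster point of $(x^k)$ lies in $f^{-1}(y)$ and gives the distance estimate.

Consider the open sets $O_k=\{x\mid|g_{k+1}(x)-g_k(x)|<R_k\}$. For any $x$, (5.1) with $y=g_k(x)$ gives $x'\in B_{\delta_{k+1}}(x)$ such that
$$|g_{k+1}(x')-g_k(x')|\le(1+L_k)\delta_{k+1}<R_k.$$
So each union $\bigcup_{k\ge m}O_k$ is dense. The points lying in infinitely many $O_k$ therefore form a residual set.

Let $x$ be such a point, and let $|u|=1$. Whenever $x\in O_k$, we have $|g_{k+1}(x)-g_k(x+\ell_ku)|\le2R_k$. By (5.1) and $|f-g_{k+1}|\le6R_{k+1}$, there is $x'$ with
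$$|x'-x-\ell_ku|\le R_{k+1},\qquad|f(x')-f(x)|\le13R_{k+1}.$$
Since $\ell_k\to0$ and $R_{k+1}/\ell_k\to0$, we conclude that $0\in Df(x)(u)$. ∎

**Theorem 5.4 ((H1) cannot be removed for $n\ge4$).** *For every $n\ge4$ there is a continuous $H\colon\mathbb R^n\to\mathbb R^n$ that is metrically regular around its only zero $\bar x=0$ and satisfies (H2), (H2′) and (A2), but has the following properties for a residual set of starting points:*

**(i)** *some sequence generated by Algorithm 3.1 tends to infinity;*

**(ii)** *the sequence obtained by always taking the shortest Newton step converges to $0$ only linearly.*

**Proof.** It suffices to treat $n=4$, since one can then take the product with an identity mapping.

Let $\pi$ be the inverse stereographic projection of $\mathbb R^3\cup\{\infty\}$ onto the unit sphere $S^3$. It satisfies
$$|\pi(a)-\pi(b)|=\frac{2|a-b|}{m(a)m(b)},\qquad m(a)=\sqrt{1+|a|^2}.$$
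Take $f$ from Proposition 5.3 and put $f(\infty)=\infty$. Then $h=\pi\circ f\circ\pi^{-1}$ is continuous on $S^3$.

For $a,b\in\mathbb R^3$, choose $a'$ with $f(a')=b$ and $|a'-a|\le2|b-f(a)|$. Since $m(f(a))\le2m(a)$ and $m(b)\le2m(a')$, we have $|\pi(a')-\pi(a)|\le8|\pi(b)-\pi(f(a))|$. By continuity and compactness, this extends to
$$\operatorname{dist}(\xi;h^{-1}(\xi'))\le8|\xi'-h(\xi)|\quad\text{for all }\xi,\xi'\in S^3.$$
Define $H_0(r\xi)=rh(\xi)$ for $r\ge0$ and $\xi\in S^3$. The identity $|r\xi-r'\xi'|^2=(r-r')^2+rr'|\xi-\xi'|^2$ shows that $H_0$ satisfies (2.1) globally with $\mu=8$.

Let $W=\operatorname{diag}(1,1,1,2)$, and put $H(x)=H_0(W^{1/2}x)$. This mapping is continuous, metrically regular and positively homogeneous, and
$$|H(x)|^2=\langle Wx,x\rangle.\tag{5.5}$$
Homogeneity gives $\widetilde DH(x)(-x)=\{-H(x)\}$. So (H2) and (H2′) hold, and (A2) follows from Proposition 4.1.

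By Proposition 5.3 and smoothness of the charts, $\ker DH(x)\supset(Wx)^\perp$ for all $x$ in a cone $\mathcal R$ over a residual subset of $S^3$. We claim that
$$x+S(x)=(Wx)^\perp\quad\text{for all }x\in\mathcal R.\tag{5.6}$$
Differentiating (5.5) along $(d,-H(x))\in T(x)$ gives $\langle Wx,x+d\rangle=0$. Conversely, let $u\in(Wx)^\perp$. There are $u_k\to u$ and $t_k\downarrow0$ with $H(x+t_ku_k)=H(x)+o(t_k)$. Hence
$$H\big((1-t_k)(x+t_ku_k)\big)=H(x)-t_kH(x)+o(t_k),$$
so $u-x\in S(x)$. This proves (5.6).

The shortest step thus sends $x=(x',x_4)\in\mathcal R$ to its orthogonal projection onto $(Wx)^\perp$, namely
$$\Theta(x)=\frac{(2x_4^2\,x',\ -|x'|^2x_4)}{|x'|^2+4x_4^2}.$$
Suppose $x'\ne0$ and $x_4\ne0$. Then $\Theta$ preserves the direction of $x'$, reverses the sign of $x_4$, and replaces $s=|x'|/|x_4|$ by $2/s$. So $\Theta$ induces an involutive homeomorphism on an open dense set of directions, and
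$$\Theta(\Theta(x))=cx,\qquad c=\frac{s^2}{(s^2+1)(s^2+4)}\in(0,1).$$
Consequently, those points $x^0$ of this kind for which both $x^0$ and $\Theta(x^0)$ lie in $\mathcal R$ form a residual set. For them, the shortest-step sequence stays in $\mathcal R$ and satisfies $x^{k+2}=cx^k$. This proves (ii).

By (5.6), multiplying the terms $x^k$, $k\ge1$, by arbitrary positive numbers gives another Newton sequence from $x^0$. This proves (i). ∎

## 6. Concluding Remarks

For continuous metrically regular equations, uniform superlinear convergence of Algorithm 3.1 is equivalent to (A1) and (A2). In dimensions up to three it is equivalent to (A2) alone, and in every higher dimension it is not.

The sufficiency of (A1) and (A2) needs no metric regularity, but the necessity of (A2) does. For $H(x)=(x_1,|x_2|+x_1^2)$, Newton steps exist everywhere and all satisfy $|x+d|=x_1^2$. Yet at $x=(a,0)$ with $q=(-2a,1)$ we have $0\in D^*H(x)(q)$ and $\langle q,H(x)\rangle=-a^2$, so $\bar\sigma=\infty$.

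The construction in Section 5 yields no Lipschitz bound. We therefore make no claim about removing (H1) for Lipschitzian mappings in dimension $n\ge4$ that are semismooth\* only at the solution.
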